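# Tuning parameter selection in high-dimensional group-penalized regression without a multiplicity penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** Consistency theorems for information criteria in high dimensions usually require a penalty that grows with the logarithm of the number of candidate groups. For the extended regularized information criterion (ERIC), Li, Wu and Jin accordingly restrict its constant $\nu$, tie $\nu$ to the power of the adaptive weights, and bound the size of the candidate models. We remove all three restrictions. For the adaptive group LASSO in generalized linear models with up to $n^\kappa$ covariates, $\kappa<1$, ERIC is selection-consistent for every $\nu>0$. Examples show that the remaining conditions on the signal and on the weights have the right order. We also find the selected tuning parameter to first order, and show that the resulting estimator is not oracle-efficient. For concave group penalties, every fixed $\nu>0$ stays consistent when the number of groups grows exponentially in a power of $n$.

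**Keywords** information criterion, group selection, penalized likelihood, sample splitting, ultra-high dimensionality

**MSC(2020)** 62J07, 62J12

## 1 Introduction

When covariates come in blocks, one wants to select or discard each block as a whole. The group LASSO [17] does this. Its adaptive version [14] and the group SCAD and MCP penalties (see [4, 7]) recover the true groups when their tuning parameter is well chosen. In practice that parameter is chosen from the data, often by an information criterion.

The theory of such criteria is dominated by multiplicity. Chen and Chen [3] and Wang et al. [15] enlarged the penalty of BIC to cope with many covariates. Fan and Tang [5] treated generalized linear models (GLMs), with a penalty that grows like a power of $\log p$. For $g$ groups, Gao and Carroll [6] charge a multiple of $\log g$, as do the recent criteria of Zhang et al. [18] and Wu et al. [16]. Hui et al. [8] introduced ERIC, whose penalty depends on the tuning parameter and on a constant $\nu$.

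The work closest to ours is that of Li et al. [9], who extended ERIC to groups. With $n^{\kappa_1}$ groups of size $n^{\kappa_2}$, their Theorem 3.4 requires $\nu>2(\kappa_1+\kappa_2)/(1-\kappa_1)$ and a bound on the model size, and its proof links $\nu$ to the power $\gamma$ of the weights. For about $\sqrt n$ groups of bounded size this means $\nu>2$, although their simulations succeed with $\nu=0.75$ and $\nu=1$. In ultra-high dimensions their proof needs $\nu>\log g/\log n$.

The proofs in [5, 9] replace the penalized fit by the unpenalized refit of the selected model. This discards the shrinkage, which can offset the cost of the search. For the Gaussian LASSO that effect is known from the degrees of freedom formula [19] and the covariance test [10].

In this paper, we prove a bound of this kind that holds uniformly along the path, for correlated designs, non-Gaussian responses and data-dependent weights. It has the following consequences.

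- ERIC is consistent for every $\nu>0$, with arbitrary group sizes and no bound on the model size. The refitted criterion is inconsistent for small $\nu$, so the earlier method of proof cannot give this result.
- The selected tuning parameter has an explicit first-order value, at which the squared shrinkage bias is $\nu$ times the oracle variance.
- For group SCAD and MCP, a fixed $\nu$ suffices even when $\log g$ is as large as $n^{1/3}$.

Section 2 defines the estimators and the criterion. Section 3 states the main results, and Section 4 treats more groups than observations. Section 5 gives examples on sharpness, and Section 6 discusses limitations. The proofs are in Appendix A.

## 2 Group-penalized likelihood and the criterion

### 2.1 Estimators and penalty functions

The design $X$ is a nonrandom $n\times p$ matrix with rows $x_i^{\mathrm T}$. Random designs are handled by conditioning. The columns form $g$ blocks $X_j$ of sizes $d_j$, and $d(\alpha)=\sum_{j\in\alpha}d_j$ for a set $\alpha$ of groups. The responses are independent and follow a canonical GLM. As in the proofs of [9], the dispersion is known and equal to 1. The log-likelihood and the information are
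$$\ell(\beta)=\sum_{i=1}^n\{y_ix_i^{\mathrm T}\beta-b(x_i^{\mathrm T}\beta)\},\qquad H(\beta)=\sum_{i=1}^n b''(x_i^{\mathrm T}\beta)x_ix_i^{\mathrm T}.$$
The true parameter $\beta^0$ has group support $\alpha_0\neq\emptyset$. Let $\beta^o$ be the oracle estimator, that is, the maximum likelihood estimator (MLE) in the model $\alpha_0$. Put
$$p_0=d(\alpha_0),\quad m=\min_{j\in\alpha_0}\|\beta_j^0\|,\quad B=\max\{1,\max_{i,k}|x_{ik}|\},\quad L=\log(np).$$

The adaptive group LASSO estimator $\hat\beta_\lambda$ maximizes
$$\ell(\beta)-\lambda\sum_j\sqrt{d_j}\,w_j\|\beta_j\|,\qquad w_j=\|\tilde\beta_j\|^{-\gamma},\tag{2.1}$$
where $\gamma>0$ is fixed. In Section 3, $\tilde\beta$ is the MLE of the full model.

For a concave penalty, $\hat\beta_\lambda$ is any stationary point of
$$\ell(\beta)-n\sum_j\rho(\|\beta_j\|;\sqrt{d_j}\lambda/n,a),\tag{2.2}$$
and we put $w_j=1$. Here $\rho'(x;\tau,a)=(\tau-x/a)_+$ for MCP, and $\rho'(x;\tau,a)=\min\{\tau,(a\tau-x)_+/(a-1)\}$ for SCAD. In both cases $(\tau-x/a)_+\le\rho'\le\tau$, and $\rho'=0$ for $x\ge a\tau$. The scaling $\lambda/n$ is the one prescribed for ERIC in [9].

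### 2.2 The information criterion

Let $\alpha_\lambda$ be the group support of $\hat\beta_\lambda$. For a fixed $\nu>0$, the criterion of [8, 9] is
$$\mathrm{ERIC}_\nu(\lambda)=-2\ell(\hat\beta_\lambda)+2\nu\,d(\alpha_\lambda)\log(n/\lambda),\qquad 0<\lambda\le n.$$
BIC has the penalty $d(\alpha_\lambda)\log n$ instead. The proxy $\mathrm{ERIC}^*_\nu$ of [9] replaces $\hat\beta_\lambda$ by the MLE in the model $\alpha_\lambda$. Our proofs do not use it.

## 3 Selection consistency

### 3.1 The adaptive group LASSO

Define two levels of the tuning parameter:
$$\underline\lambda=\max_{j\notin\alpha_0}\frac1{w_j}\Big\{\frac{n(p_0+d_j+\log g)}{d_j}\Big\}^{1/2},\qquad \bar\lambda=\Big\{\frac{np_0}{\sum_{j\in\alpha_0}d_jw_j^2}\Big\}^{1/2}.$$
The first governs the entry of null groups. At the second, the bias reaches the order of the oracle error.

**Condition 1.** There are constants $c_1,c_2>0$ and $r\in(0,\infty]$ such that $0<b''\le c_2$ and $|b'''|\le c_2$ on $\mathbb R$, $X^{\mathrm T}X\preceq c_2nI$, and $H(\beta)\succeq c_1nI$ on $\mathcal B=\{\beta:\|\beta-\beta^0\|\le r\}$.

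**Condition 2.** $pB^2\le n^\kappa$ for some $\kappa<1$.

**Condition 3.** There are a constant $C_0\ge1$ and a possibly random $\lambda_0\in[n^{1-C_0},n]$ with $\underline\lambda/\lambda_0=o_p(1)$ and $\lambda_0/\bar\lambda=O_p(1)$.

**Condition 4.** $c_1nm^2\ge 8C_0\nu p_0\log n$.

**Remark 3.1.** For groups of comparable size, Conditions 1–5 of [9] imply our Conditions 1, 3 and 4. Here we read their eigenvalue bounds as bounds on the full design, which is how they are used there. The only addition is the factor $B^2$, which is polylogarithmic for sub-exponential covariates.

Unlike [9], we do not need $\inf b''>0$. Logistic regression satisfies the bound on $H$, for a small $r$, if the $x_i^{\mathrm T}\beta^0$ are bounded and any $n/2$ rows have Gram matrix $\succeq cnI$. Indeed, on $\mathcal B$ at most $c_2r^2n$ linear predictors move by more than 1.

The key step is that a false coefficient gains only $o(\log n)$ in likelihood, anywhere on the path.

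**Lemma 3.2.** *Assume Conditions 1–4 and fix $\varepsilon>0$. With probability tending to 1, for all $\lambda>0$ with $\hat\beta_\lambda\in\mathcal B$,*
$$2\{\ell(\hat\beta_\lambda)-\ell(\beta^0)\}\le\varepsilon\,d(\alpha_\lambda\setminus\alpha_0)\log n+O_p(p_0)-\tfrac12c_1n\|\hat\beta_\lambda-\beta^0\|^2,\tag{3.1}$$
*where the $O_p$ term does not depend on $\lambda$.*

**Theorem 3.3.** *Let $\nu>0$ and $\gamma>0$, and assume Conditions 1–4. With probability tending to 1, every $\lambda\in(0,n]$ with $\mathrm{ERIC}_\nu(\lambda)\le\mathrm{ERIC}_\nu(\lambda_0)$ has $\alpha_\lambda=\alpha_0$. Hence $\mathrm P(\alpha_{\hat\lambda}=\alpha_0)\to1$ whenever $\hat\lambda$ minimizes $\mathrm{ERIC}_\nu$ over a subset of $(0,n]$ that contains $\lambda_0$.*

**Corollary 3.4.** *Let all groups have size $d$, and let $s=|\alpha_0|$. Put $\varrho=d+\log g$ in the Gaussian linear model and $\varrho=p$ otherwise. Assume Conditions 1, 2 and 4 with $C_0=1+\gamma$, and*
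$$\frac{(nm^2/\varrho)^\gamma}{s+(\log g)/d}\to\infty.\tag{3.2}$$
*Then minimizing $\mathrm{ERIC}_\nu$ over $(0,n]$ is selection-consistent.*

**Corollary 3.5.** *Assume Conditions 1–4 with $\nu=1/2$, and $p_0=o(\log n)$. Then Theorem 3.3 also holds for BIC.*

**Remark 3.6.** Take $g=n^{\kappa_1}$, $d=n^{\kappa_2}$, $s=n^{\kappa_0}$ and $m^2\asymp d$. The requirements compare as follows.

| | $\nu$ | $\gamma$ | Model size |
|---|---|---|---|
| [9, Theorem 3.4] | $>\frac{2(\kappa_1+\kappa_2)}{1-\kappa_1}$ | $>\frac{\kappa_0+\kappa_1+\kappa_2}{1-\kappa_1-\kappa_2}$ | capped |
| Corollary 3.4, GLM | $>0$ | $>\frac{\kappa_0}{1-\kappa_1}$ | unrestricted |
| Corollary 3.4, linear model | $>0$ | $>\kappa_0$ | unrestricted |

Condition 4 is sharp for ERIC up to its constant (Example 5.2). If $\gamma<\kappa_0$, there are linear models in which no tuning rule is consistent (Example 5.3). Corollary 3.5 disproves the claim in [9, Corollary 3.5] that BIC is inconsistent whenever $\kappa_1>1/2$ (Example 5.1).

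We next locate the selected parameter. Let $H_0$ be the $\alpha_0$-block of $H(\beta^0)$, and put
$$\psi=\big(\sqrt{d_j}\,w_j\beta_j^0/\|\beta_j^0\|\big)_{j\in\alpha_0},\qquad\lambda_*=\{\nu p_0/(\psi^{\mathrm T}H_0^{-1}\psi)\}^{1/2}.$$

**Theorem 3.7.** *Assume Conditions 1–4 and $\bar\lambda=o_p(n)$. Assume also that the model is Gaussian linear or that $Bp_0=o(\sqrt n)$. If $\hat\lambda$ minimizes $\mathrm{ERIC}_\nu$ over $(0,n]$, then*
$$\hat\lambda/\lambda_*\to_p1,\qquad(\hat\beta_{\hat\lambda}-\beta^o)^{\mathrm T}H(\beta^0)(\hat\beta_{\hat\lambda}-\beta^o)/p_0\to_p\nu.$$

**Remark 3.8.** In this norm the asymptotic variance of the oracle is $p_0$. Thus, even in fixed dimension, $\sqrt n(\hat\beta_{\hat\lambda}-\beta^o)$ does not tend to 0. The adaptive group LASSO tuned by ERIC therefore has the selection part of the oracle property of [4], but not the efficiency part. Refitting the finally selected model restores efficiency.

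### 3.2 Concave 2-norm penalties

**Condition 3′.** The constant $a$ exceeds $1/c_1$. Condition 3 holds with $w_j=1$, and with its last requirement replaced by $\lambda_0=o_p(n\min_{j\in\alpha_0}\|\beta_j^0\|/\sqrt{d_j})$. Moreover, $\mathrm P(\hat\beta_{\lambda_0}\in\mathcal B)\to1$.

The last assumption is vacuous when $r=\infty$, as it is under the conditions of [9].

**Theorem 3.9.** *Under Conditions 1, 2, 3′ and 4, Lemma 3.2 and Theorem 3.3 hold for group SCAD and group MCP, for every $\nu>0$.*

## 4 Ultra-high dimensional data

Now $p$ may exceed $n$. As in [5, 9], only fits with $d(\alpha_\lambda)\le K$ are compared. The weights in (2.1) come from the marginal MLEs $\tilde\beta_j$, obtained by fitting each group alone.

**Condition 5.** $K\ge\max(p_0,d_1,\dots,d_g)$, $KL^2\le n^\kappa$ for some $\kappa<1$, and $BL\le\sqrt n$. The function $b$ is as in Condition 1, and $\min_ib''(x_i^{\mathrm T}\beta^0)\ge c_1$. Whenever $d(\alpha)\le KL^2$, we have $X_\alpha^{\mathrm T}X_\alpha\preceq c_2nI$, and $H_{\alpha\alpha}(\beta)\succeq c_1nI$ for all $\beta\in\mathcal B$ with $\beta-\beta^0$ supported on $\alpha$.

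**Condition 6.** For $j\notin\alpha_0$, the marginal information of group $j$ is $\succeq c_1nI$ on $\{\|\beta_j\|\le r\}$. Moreover, $\max_{j\notin\alpha_0}\|\tilde\beta_j\|=o_p(1)$.

**Theorem 4.1.** *Let $\nu>0$ be fixed, and assume Conditions 4 and 5. Lemma 3.2 and Theorem 3.3 hold, for the $\lambda$ with $d(\alpha_\lambda)\le K$, in each of the following cases.*

(a) *The penalty is the adaptive group LASSO, Conditions 3 and 6 hold, and $\log p=O(\log n)$.*

(b) *The penalty is group SCAD or MCP, Condition 3′ holds, $\mathrm P\{d(\alpha_{\lambda_0})\le K\}\to1$, and either $\log p=O(\log n)$ or*
$$B^2p_0^3L^3\le n.\tag{4.1}$$

In (b), $\log p$ may be a power of $n$. The penalty per coefficient at $\lambda_0$ is then $O(\log\log p)$, against a power of $\log p$ in [5, 6, 9].

## 5 Examples

The examples are Gaussian linear models built from blocks $Q_j$ with $Q^{\mathrm T}Q=nI$. A uniformly random $Q$ gives $B=O(\sqrt{\log n})$ with high probability, so Condition 2 can be met. Put $z_j=Q_j^{\mathrm T}y/n$. If $X=Q$ and $d_j=1$, covariate $j$ is active exactly when $\lambda<n|z_j|^{1+\gamma}$.

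**Example 5.1** (The refitted criterion fails). Let $X=Q$, $d_j=1$, $g=\lfloor n^{\kappa_1}\rfloor$ and $\beta^0=(1,0,\dots,0)^{\mathrm T}$. Conditions 1–4 hold for all $\nu$ and $\gamma$.

Fix $k$, and take the smallest $\lambda$ at which just $k$ null covariates are active. With probability tending to 1, $\log(n/\lambda)\le\frac{1+\gamma}2\log n$, and each of these covariates has $nz_j^2=\{2\kappa_1+o_p(1)\}\log n$. Hence
$$\mathrm{ERIC}^*_\nu(\lambda)+2\ell(\beta^o)\le\{\nu(1+\gamma)(k+1)-2\kappa_1k+o_p(1)\}\log n.$$
The left side is nonnegative at any $\lambda$ that gives the true model. Taking $k$ large shows that $\mathrm{ERIC}^*_\nu$ is inconsistent if $\nu(1+\gamma)<2\kappa_1$, while $\mathrm{ERIC}_\nu$ is consistent.

With $\kappa_1=3/4$, $\gamma=4$ and $\lambda_0=n^{0.45}$, this model also meets the conditions of [9]. BIC is nevertheless consistent, by Corollary 3.5.

**Example 5.2** (The signal condition). Let $X=Q$, $d_j=1$, $s=\lfloor n^{\kappa_0}\rfloor$ and $g=2s$, where $\kappa_0>0$ and $\eta=\gamma-\kappa_0(1+\gamma)>0$. Take $\beta_2^0=\dots=\beta_s^0=1$ and $\beta_1^0=m$ with $nm^2=c_*s\log n$. Conditions 1–3 hold with $\lambda_0=\sqrt{ns}\,m^\gamma$.

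If $\alpha_\lambda=\alpha_0$, then $\lambda<n|z_1|^{1+\gamma}=n^{(1-\eta)/2+o_p(1)}$, so
$$\mathrm{ERIC}_\nu(\lambda)+2\ell(\beta^o)\ge\{\nu(1+\eta)-o_p(1)\}s\log n.$$
At $\lambda=\sqrt n$ the active set is $\{2,\dots,s\}$, and the same quantity is at most $\{c_*+\nu+o_p(1)\}s\log n$. Thus $\mathrm P(\alpha_{\hat\lambda}=\alpha_0)\to0$ if $c_*<\nu\eta$.

**Example 5.3** (The weight condition). Take $s+1$ groups of size $d$. For $j\le s$ let $X_j=Q_j$ and $\beta_j^0=(m,0,\dots,0)^{\mathrm T}$. The null group is $X_{s+1}=Q_{s+1}+s^{-1/2}\sum_{j\le s}Q_j$. The eigenvalues of $X^{\mathrm T}X/n$ lie in $[1/3,3]$. Assume Condition 4 and $(nm^2/d)^\gamma=o(s)$.

If $\alpha_\lambda=\alpha_0$, stationarity on the true groups gives
$$X_{s+1}^{\mathrm T}(y-X\hat\beta_\lambda)=nz_{s+1}+\lambda\sqrt{d/s}\sum_{j\le s}w_jz_j/\|z_j\|.$$
The first coordinate of the last term is $\{1+o_p(1)\}\lambda\sqrt{ds}\,m^{-\gamma}$. Stationarity also requires the left side to have norm at most $\lambda\sqrt d\,w_{s+1}$. But
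$$w_{s+1}=\|z_{s+1}\|^{-\gamma}=O_p\{(n/d)^{\gamma/2}\}=o_p(\sqrt s\,m^{-\gamma}).$$
The first coordinate of $z_{s+1}$ is positive with probability $1/2$. So the path contains $\alpha_0$ with probability at most $1/2+o(1)$. For linear models with $d\ge\log g$, the order in (3.2) therefore cannot be improved by any tuning rule.

## 6 Discussion

Evaluated at the penalized fit, ERIC needs no correction for the number of candidate groups. Its constant $\nu$ instead controls the bias of the selected estimator and the signal strength required for consistency. Example 5.2 shows a real cost of ERIC: the required signal grows with $p_0$, which is not so for subset criteria such as that of [18].

Our results assume a known dispersion. As in [9], they also assume a bounded $b''$, which excludes Poisson regression. We have not settled whether a fixed $\nu$ suffices for marginal adaptive weights when $p$ grows faster than every power of $n$.

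## Appendix A

The idea of the proof is as follows. A null group whose score exceeds its threshold by a clear margin still does so when one fold of the sample is removed. Yet some fold must contribute unusually much to that score, and this is rare among groups chosen without that fold. So almost all exceedances are narrow, and a narrow exceedance gains little likelihood. The use of stability under deletion is in the spirit of [2].

We write $S=\alpha_0$, and "w.h.p." for "with probability tending to 1". The constants $c,C>0$ may change from line to line, $n$ is large, and $O_p$ terms are uniform in $\lambda$ and $j$. Matrix norms are operator norms unless marked otherwise.

In the setting of Section 3 put $K=p$. In all settings $KL=o(n)$, and the eigenvalue bounds hold for $d(\alpha)\le KL^2$. Also $\underline\lambda=O_p(n^{(1+\kappa)/2})$, because $\max_{j\notin S}w_j^{-1}=O_p(1)$.

Let $\xi=y-\mathrm Ey$ and $Z=X^{\mathrm T}\xi/\sqrt n$. Since $b''\le c_2$, we have $\mathrm Ee^{u^{\mathrm T}\xi}\le e^{c_2\|u\|^2/2}$. Averaging over a Gaussian $u$ gives, for every $n\times d$ matrix $M$,
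$$\mathrm E\exp\{\|M^{\mathrm T}\xi\|^2/(4c_2\|M\|^2)\}\le2^{d/2}.\tag{A.1}$$
Consequently,
$$\|Z_S\|^2=O_p(p_0),\qquad\max_j\frac{\|Z_j\|^2}{d_j+\log g}=O_p(1),\qquad\max_j\frac{\|Z_j\|^2}{d_j+L}\le C\ \text{ w.h.p.}\tag{A.2}$$

We use three published results.

**(T1)** (Efron–Stein, and [1, Theorem 2]). Let $F$ be a function of independent variables, and let $F^{(i)}$ be its value when the $i$th is replaced by an independent copy. Then $\mathrm{Var}F\le\sum_i\mathrm E(F-F^{(i)})_+^2$. For $q\ge2$,
$$\|F-\mathrm EF\|_{L^q}\le4\sqrt q\,\Big\|\Big\{\sum_i(F-F^{(i)})^2\Big\}^{1/2}\Big\|_{L^q}.$$

**(T2)** (From [13, Theorem 1.1]). For independent positive semidefinite $p\times p$ matrices with $\|A_i\|\le R$, and $t\ge6\|\sum\mathrm EA_i\|$, we have $\mathrm P(\|\sum A_i\|\ge t)\le p2^{-t/R}$.

**(T3)** (Sudakov minoration for Bernoulli processes [12]). Let $u_1,\dots,u_q\in\mathbb R^n$ be at mutual distance at least $\delta$, with $\|u_k\|_\infty\le\tau$. For a vector $\epsilon$ of independent random signs, $\mathrm E\max_ku_k^{\mathrm T}\epsilon\ge c\min(\delta\sqrt{\log q},\delta^2/\tau)$, with $c$ universal.

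### Appendix A.1 Auxiliary lemmas

**Lemma A.1.** *Let $A_1,\dots,A_n$ be positive semidefinite matrices of order at most $p$. Suppose $\|\sum A_i\|\le Cn$, $V\le L$ and $VL\max\|A_i\|\le Cn$. Then $\{1,\dots,n\}$ has a partition into folds $I_1,\dots,I_V$ with $\|\sum_{i\in I_v}A_i\|\le C'n/V$ for all $v$, where $C'$ depends only on $C$.*

*Proof.* Assign the indices to folds independently and uniformly. By (T2), the failure probability is at most $Vp2^{-C'L/C}$, which is below 1 for large $C'$. □

For a linear statistic such as $Z$, we write $Z^v$ for the part of the sum that comes from $I_v$.

**Lemma A.2.** *Let $(G(\tau))_\tau$ be a nested family of sets of groups, determined by the responses outside a fold. Let $E_j$ be events determined by the responses inside it, with $\mathrm P(E_j)\le\pi$. With probability at least $1-(\log_2g+2)\sqrt\pi$,*
$$\#\{j\in G(\tau):E_j\text{ occurs}\}\le2\sqrt\pi\,|G(\tau)|\quad\text{for all }\tau.$$

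*Proof.* For $0\le l\le\lceil\log_2g\rceil$, let $G^l$ be the largest member of the family with at most $2^l$ elements, or $\emptyset$ if there is none. Condition on the responses outside the fold. By Markov's inequality, the count in $G^l$ exceeds $2^l\sqrt\pi$ with probability at most $\sqrt\pi$. Each nonempty $G(\tau)$ lies in some $G^l$ with $2^l\le2|G(\tau)|$. □

**Lemma A.3.** *Suppose $\min_i\mathrm{Var}(y_i)\ge c$. Let $u_1,\dots,u_N\in\mathbb R^n$, $N\le p$, satisfy $\|u_k\|\le C$, $\|u_k\|_\infty\le C/L$ and $\|u_k-u_l\|\ge c$ for $k\ne l$. Let $2\le q\le N$. With probability at least $1-C'/\log q$, at least $N/(4q)$ of the $u_k^{\mathrm T}\xi$ exceed $c'\sqrt{\log q}$.*

*Proof.* Let $F$ be the maximum of $q$ of these variables. Hölder's inequality gives $\mathrm E|\xi_i|\ge2c_3$ for some $c_3>0$. So the conditional expectation of $\xi_i$ given $1\{\xi_i>0\}$ is centered and avoids $(-c_3,c_3)$. Outside that interval a convex function lies above the line through its values at $\pm c_3$. Hence $\xi_i$ dominates $c_3\epsilon_i$ in the convex order, and (T3) gives $\mathrm EF\ge c\sqrt{\log q}$.

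Let $y'$ be an independent copy of $y$. By (T1), $\mathrm{Var}F\le\mathrm E\max_kY_k$, where $Y_k=\sum_iu_{ki}^2(y_i-y_i')^2$. Since $\mathrm Ee^{LY_k}\le e^{CL}$ and $q\le e^L$, this is at most $C$. Thus $\mathrm P(F\le\mathrm EF/2)\le C/\log q$. Apply this to $\lfloor N/q\rfloor$ disjoint sets of size $q$, and use Markov's inequality for the number of failures. □

### Appendix A.2 The initial estimators

**Lemma A.4.** *In the settings of Theorems 3.3 and 4.1(a), there is a random vector $T$ with $T_j=\sqrt n\tilde\beta_j$ for all $j\notin S$ w.h.p., and with the following properties.*

(i) *For each fixed $V$ there are folds $I_v$ and vectors $T^{(v)}$, with $T^{(v)}$ determined by the responses outside $I_v$, such that w.h.p., for all $v$ and $j\notin S$,*
$$\|Z_j^v\|+\|T_j-T_j^{(v)}\|\le C\sqrt{d_jL/V}.$$
*The constant $C$ does not depend on $V$.*

(ii) *For each $\varepsilon>0$ there is $\eta>0$ such that, for any nonrandom set $J$ of at least $n^{4\varepsilon}$ null groups, w.h.p.*
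$$\#\{j\in J:\min(\|Z_j\|,\|T_j\|)\ge\eta\sqrt L\}\ge|J|n^{-2\varepsilon}.$$

*Proof for the full MLE.* Let $\check\beta(y)$ maximize $\ell$ on the ball of radius $\min(r,1)$ about $\beta^0$, and let $T=\sqrt n\check\beta$. Write $\mu^0=b'(X\beta^0)$. Strong concavity gives
$$\|\check\beta(y)-\check\beta(y')\|\le\|X^{\mathrm T}(y-y')\|/(c_1n),\qquad\check\beta(\mu^0)=\beta^0.\tag{A.3}$$
So w.h.p. $\check\beta$ is interior and equals $\tilde\beta$. Take the folds of Lemma A.1 for $A_i=x_ix_i^{\mathrm T}$.

*Step 1: changing one response.* Let $y$ follow the model with any parameter $\beta$ such that $\|\beta-\beta^0\|\le\sqrt{L/n}$. Let $y'$ be an independent copy, $\zeta_i=y_i-y_i'$, and $D_\zeta=\mathrm{diag}(\zeta_i)$. Let $\Delta$ be the $p\times n$ matrix with columns $\Delta_i=\check\beta-\check\beta^{(i)}$. Let $\mathcal G$ be the event
$$\max_i|\zeta_i|\le L^2,\qquad\|X^{\mathrm T}(y-\mu^0)\|\le L^2\sqrt{np},\qquad\max_v\Big\|\sum_{i\in I_v}\zeta_i^2x_ix_i^{\mathrm T}\Big\|\le Cn/V.$$
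By (A.1), and by (T2) for the $\zeta_i$ truncated at $L^2$, we have $\mathrm P(\mathcal G^c)\le e^{-L^3}$.

On $\mathcal G$, (A.3) shows that $\check\beta$ and all $\check\beta^{(i)}$ are interior. Subtracting their score equations gives, with $H=H(\check\beta)$,
$$\Delta=H^{-1}X^{\mathrm T}D_\zeta+H^{-1}X^{\mathrm T}E,\qquad|E_{li}|\le C(x_l^{\mathrm T}\Delta_i)^2.$$
The absolute column sums of $E$ are at most $Cn\max_i\|\Delta_i\|^2\le CL^4n^{\kappa-1}$. Its absolute row sums are at most $Cn^\kappa\|\Delta\|^2$. By Schur's test, $\|E\|\le CL^2n^{\kappa-1/2}\|\Delta\|$. Since $\|H^{-1}X^{\mathrm T}\|\le C/\sqrt n$, the last term in the display has norm $o(\|\Delta\|)$. Hence, on $\mathcal G$,
$$\|\Delta\|\le C/\sqrt n,\qquad\|\Delta-H^{-1}X^{\mathrm T}D_\zeta\|=o(n^{-1/2}).\tag{A.4}$$

*Step 2: proof of (i).* Let $T^{(v)}$ be the conditional mean of $T$ given the responses outside $I_v$. Fix a coordinate $k$. By (A.4), $n\sum_{i\in I_v}\Delta_{ki}^2\le C/V$ on $\mathcal G$, and this sum is always at most $4n^2$. Applying (T1) conditionally with $q=L$ gives $\|T_k-T_k^{(v)}\|_{L^q}\le C\sqrt{L/V}$. Markov's inequality and a union bound give the claim for $T$. The claim for $Z^v$ follows from (A.1).

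*Step 3: proof of (ii).* Let $k$ be the first coordinate of a null group, and $e_k$ the corresponding unit vector. For $|\theta|\le\sqrt L$, let $\mathrm P_\theta$ be the law with parameter $\beta=\beta^0+\theta e_k/\sqrt n$. We keep $Z$ centered at $\mu^0$. Then $d\mathrm P_\theta/d\mathrm P_0=\exp\{\theta Z_k-\Psi(\theta)\}$ with $c\le\Psi''\le C$. Thus $|\mathrm E_\theta Z_k|\ge c|\theta|$. Both $Z_k$ and $T_k$ have bounded variance under $\mathrm P_\theta$, the latter by (T1) and (A.4).

Using (A.4) again,
$$\frac d{d\theta}\mathrm E_\theta T_k=\mathrm{Cov}_\theta(Z_k,T_k)=\frac12\mathrm E_\theta\sum_ix_{ik}\zeta_i\Delta_{ki}=\frac12\mathrm E_\theta\big[1_{\mathcal G}\,e_k^{\mathrm T}H^{-1}X^{\mathrm T}D_\zeta^2Xe_k\big]+o(1).$$
The vector $\frac12X^{\mathrm T}D_\zeta^2Xe_k-He_k$ equals
$$\sum_ix_ix_{ik}\{\zeta_i^2/2-b''(x_i^{\mathrm T}\beta)\}+\sum_ix_ix_{ik}\{b''(x_i^{\mathrm T}\beta)-b''(x_i^{\mathrm T}\check\beta)\}.$$
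The first sum has independent centered terms and mean squared norm at most $Cn^{1+\kappa}$. On $\mathcal G$ the second has norm at most $CnB\|\check\beta-\beta\|\le CL^2n^{(1+\kappa)/2}$. Both are of smaller order than $n$. So the derivative is $1+o(1)$, uniformly in $k$ and $\theta$.

Fix $\delta\in(0,1)$. For one of $\theta=\pm\delta\sqrt L$ we then have $|\mathrm E_\theta T_k|\ge\delta\sqrt L/2$. Let $\eta$ be a small multiple of $\delta$. By Chebyshev's inequality, the event $F_k=\{\min(|Z_k|,|T_k|)\ge2\eta\sqrt L\}$ has $\mathrm P_\theta(F_k)\ge1/2$. For small $\delta$, the Cauchy–Schwarz inequality gives
$$\mathrm P_0(F_k)\ge\tfrac14e^{-C\delta^2L}\ge n^{-\varepsilon}.$$

Choose a smooth $\chi:\mathbb R^2\to[0,1]$ with first and second derivatives bounded by 1. We require $\chi=1$ when both arguments are at least $2\eta\sqrt L$ in absolute value, and $\chi=0$ unless both are at least $\eta\sqrt L$. Let $\Phi=\sum_k\chi(Z_k,T_k)$, summed over the first coordinates of the groups in $J$. Then $\mathrm E\Phi\ge|J|n^{-\varepsilon}$.

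Let $M_i$ be the change in the $2|J|$ arguments of $\Phi$ when $y_i$ is replaced. On $\mathcal G$, the matrix $M$ with these columns has $\|M\|\le C$. Taylor's formula gives, on $\mathcal G$,
$$\sum_i(\Phi-\Phi^{(i)})^2\le C\|M\|^2\big(\|\nabla\Phi\|^2+\|M\|_{\mathrm F}^2\big)\le C|J|.$$
Hence $\mathrm{Var}\,\Phi\le C|J|$ by (T1), and $\mathrm P(\Phi<\mathrm E\Phi/2)\le Cn^{2\varepsilon}/|J|\to0$.

*Proof for the marginal MLEs.* Let $T_j/\sqrt n$ maximize the marginal likelihood on $\{\|\beta_j\|\le r\}$. By strong concavity, $T_j$ is a $1/c_1$-Lipschitz function of $Z_j$. Define $T_j^{(v)}$ by evaluating that function at $Z_j-Z_j^v$. Then (i) follows from (A.1) and Lemma A.1 with $A_i=\mathrm{diag}(x_{i1}^2,\dots,x_{ip}^2)$.

The marginal score equation gives $\|Z_j+\bar z_j\|\le C\|T_j\|$ w.h.p., where $\bar z_j=X_j^{\mathrm T}\{\mu^0-b'(0)\mathbf 1\}/\sqrt n$ is nonrandom. Take the first column of each $X_j/\sqrt n$, $j\in J$, multiplied by $-1$ if the first coordinate of $\bar z_j$ is negative. Lemma A.3 for these vectors, with $q=\lceil n^\varepsilon\rceil$, gives (ii). □

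### Appendix A.3 Wide exceedances are rare

Define the thresholds, the exceedances and their weighted count by
$$t_j=\lambda\sqrt{d_j}\,w_j/\sqrt n,\qquad U_j=(\|Z_j\|-t_j)_+,\qquad N_\lambda(u)=\sum_{j\notin S}d_j1\{U_j>u\sqrt{d_j}\}.$$

**Lemma A.5.** *In the settings of Theorems 3.3, 3.9 and 4.1, suppose $L=O(\log n)$. For every $\delta>0$ there is $\delta'>0$ such that w.h.p. $N_\lambda(\delta\sqrt L)\le n^{-\delta'}N_\lambda(\delta'\sqrt L)$ for all $\lambda>0$.*

*Proof.* Consider adaptive weights first. Put $\bar Z_j=\|Z_j\|/\sqrt{d_jL}$ and $\bar T_j=\|T_j\|/\sqrt L$. W.h.p.,
$$U_j/\sqrt{d_jL}=f_j:=f_\tau(\bar Z_j,\bar T_j),\qquad f_\tau(x,z)=(x-\tau z^{-\gamma})_+,$$
where $\tau$ is a nonrandom multiple of $\lambda$ and $f_\tau(x,0)=0$. By (A.2), w.h.p. $\bar Z_j\le C(1/L+1/d_j)^{1/2}$ for all $j$. So for a constant $d_*=d_*(\delta)$, only groups in $J=\{j\notin S:d_j\le d_*\}$ can have $f_j>\delta$.

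*Small $\tau$.* By (A.1) there is $\varepsilon>0$ with $\mathrm P(\bar Z_j>\delta)\le n^{-5\varepsilon}$ on $J$. Hence w.h.p. at most $|J|n^{-4\varepsilon}$ groups in $J$ have $\bar Z_j>\delta$. If $|J|<n^{4\varepsilon}$, there are none and we are done. Otherwise, take $\eta$ from Lemma A.4(ii) and put $\tau_0=\eta^{1+\gamma}/(2\sqrt{d_*})$. For all $\tau\le\tau_0$, at least $|J|n^{-2\varepsilon}$ groups have $f_j\ge\eta/(2\sqrt{d_*})$. This proves the claim for $\tau\le\tau_0$.

*Large $\tau$.* Let $\tau\ge\tau_0$, and let $x$ range over a fixed bounded interval. Wherever $f_\tau(x,z)>0$, the quantity $\tau z^{-\gamma}$ is bounded and $z$ is bounded away from 0. So $f_\tau$ is Lipschitz, uniformly in $\tau\ge\tau_0$.

Let $f_j^{(v)}$ be $f_j$ computed from $Z_j-Z_j^v$ and $T_j^{(v)}$. By Lemma A.4(i), for a large fixed $V$, w.h.p. $|f_j-f_j^{(v)}|\le\delta/4$ for all $j\in J$, $v$ and $\tau\ge\tau_0$. The sets $G_v(\tau)=\{j\in J:f_j^{(v)}>\delta/2\}$ are nested in $\tau$, do not depend on fold $v$, and satisfy
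$$\{j\in J:f_j>\delta\}\subset G_v(\tau)\subset\{j\in J:f_j>\delta/4\}.$$
If $f_j>\delta$, then $E_{jv}=\{\|Z_j^v\|>\delta\sqrt L/V\}$ occurs for some $v$. By (A.1), $\mathrm P(E_{jv})\le n^{-2c}$ for some $c>0$ depending on $\delta$ and $V$. Lemma A.2 now gives, w.h.p. for all $\tau\ge\tau_0$,
$$\#\{j\in J:f_j>\delta\}\le2Vn^{-c}\,\#\{j\in J:f_j>\delta/4\}.$$
Since $d_j\le d_*$ on $J$, the claim follows.

For concave penalties, $f_j=(\bar Z_j-\tau)_+$ is Lipschitz for every $\tau$. The second argument then covers all $\tau$, with the folds for $A_i=\mathrm{diag}(x_{i1}^2,\dots,x_{ip}^2)$. □

When $L$ is much larger than $\log n$, we need a finer margin and must center at the oracle. Assume Condition 5 and (4.1), and put
$$\tilde X=X-X_SH_0^{-1}H_{S\cdot}(\beta^0),\qquad W=\tilde X^{\mathrm T}\xi/\sqrt n,\qquad Z^o=\nabla\ell(\beta^o)/\sqrt n.$$
By Condition 5, $\|\tilde X_j\|\le C\sqrt n$, the entries of $\tilde X$ are at most $CB\sqrt{p_0}$, and its null columns are at mutual distance at least $c\sqrt n$.

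Strong concavity gives $\|\beta^o-\beta^0\|^2=O_p(p_0/n)$. The oracle score equation gives $Z^o=\tilde X^{\mathrm T}\{y-b'(X\beta^o)\}/\sqrt n$. Expand $b'(X\beta^o)$ at $\beta^0$. The linear term is annihilated by $\tilde X^{\mathrm T}$, and the remainder has $\ell_1$-norm $O_p(p_0)$. Therefore
$$\|Z^o-W\|_\infty=O_p(Bp_0^{3/2}/\sqrt n)=O_p(L^{-3/2}).\tag{A.5}$$

**Lemma A.6.** *Assume Condition 5 and (4.1). Fix $\varepsilon\in(0,1)$, and put $\omega=\varepsilon\log n$ and $N(t)=\sum_{j\notin S}d_j1\{\|W_j\|>t\sqrt{d_j}\}$. There is a sequence $\theta_n\to0$ such that w.h.p.*
$$N(t+\omega/t)\le\theta_nN(t)\quad\text{for all }t\ge\sqrt\omega\text{ with }N(t)\le n.$$

*Proof. Step 1: reduction.* The last bound in (A.2) also holds for $W$. So we may ignore groups with $d_j\ge L$, and levels $t\ge C\sqrt L$. Split the other null groups into classes $J_d$ with $d\le d_j<2d$, where $d$ is a power of 2. Split the levels into dyadic ranges $[\sigma,2\sigma)$ with $\sigma\ge\sqrt\omega$. There are $O(\log n)$ classes and $O(\log n)$ ranges. Let $n_d(t)$ be the number of $j\in J_d$ with $\|W_j\|>t\sqrt{d_j}$.

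For each class with $\log|J_d|\ge(\log n)^{3/2}$, apply Lemma A.3 to the first columns of the $\tilde X_j/\sqrt n$, with $q=\lceil|J_d|^{1/2}\rceil$. W.h.p., every such class has $n_d(c\sqrt{\log|J_d|/d})>n$. Since $N(t)\le n$, it remains to treat the pairs $(d,\sigma)$ with
$$\log|J_d|\le Cd\{\sigma^2+(\log n)^{3/2}\}.\tag{A.6}$$

*Step 2: the folds.* Fix such a pair. With a large constant $C_1=C_1(\varepsilon)$, put
$$u=\omega/(2\sigma),\qquad V=\lceil C_1\{\sigma^2+(\log n)^{3/2}\}/\omega\rceil.$$
Then $V\le L$, $Vu^2\ge C_1\omega/4$, and $\sigma^2/V\ge c_\varepsilon\sqrt{\log n}$. Apply Lemma A.1 to the block-diagonal matrices with blocks $\tilde x_{ij}\tilde x_{ij}^{\mathrm T}$, $j\in J_d$. Their norms are at most $CB^2p_0L$, so (4.1) permits this.

Put $Y_{jv}=\|W_j^v\|/\sqrt{d_j}$. By (A.1), $\mathrm E\exp(2cVdY_{jv}^2)\le2^d$, with $c$ independent of $C_1$. For large $C_1$ it follows that
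$$\mathrm P(Y_{jv}>u/2)\le n^{-10},\qquad\mathrm E\exp(cVdY_{jv}^21\{Y_{jv}>u/2\})\le1+n^{-10}.$$
By independence of the folds,
$$\mathrm P\Big(\sum_vY_{jv}1\{Y_{jv}>u/2\}\ge\sigma/2\Big)\le2\exp(-cVd\omega/8).$$
By (A.6), for large $C_1$ this event occurs for no $j\in J_d$, except with probability $1/n$.

*Step 3: counting.* For $t\in[\sigma,2\sigma)$, let
$$G_v(t)=\{j\in J_d:\|W_j-W_j^v\|>(t+u/2)\sqrt{d_j}\}.$$
A member of $G_v(t)$ with $Y_{jv}\le u/2$ is counted in $n_d(t)$. So Lemma A.2 gives $|G_v(t)|\le2n_d(t)$ for all $v$ and $t$, except with probability $1/n$.

Suppose $j$ is counted in $n_d(t+u)$. Then $\sum_vY_{jv}\ge\sigma$. The terms above $u/2$ contribute less than $\sigma/2$, and the terms up to $\sigma/(4V)$ contribute at most $\sigma/4$. The other terms thus contribute at least $\sigma/4$, and $j\in G_v(t)$ for each of them. Hence
$$n_d(t+u)\le\frac1V\sum_v\sum_{j\in G_v(t)}\phi_{jv},\qquad\phi_{jv}=\frac{4V}\sigma Y_{jv}1\Big\{Y_{jv}>\frac\sigma{4V}\Big\}.$$
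The exponential moment bound and the lower bound on $\sigma^2/V$ give $\mathrm E\phi_{jv}\le\pi:=\exp(-c_\varepsilon'\sqrt{\log n})$.

For $2^l\le4n$, let $G_v^l$ be the largest $G_v(t)$ with at most $2^l$ elements, or $\emptyset$. It is independent of fold $v$. By Markov's inequality,
$$V^{-1}\sum_v\sum_{j\in G_v^l}\phi_{jv}\le2^l\sqrt\pi$$
for all these $l$, except with probability $O(\sqrt\pi\log n)$. If $1\le n_d(t)\le n$, choose $l$ with $2n_d(t)\le2^l<4n_d(t)$. This yields $n_d(t+u)\le4\sqrt\pi\,n_d(t)$, which is trivial when $n_d(t)=0$.

Finally, $u\le\omega/t$, and the failure probabilities sum to $o(1)$ over all pairs. Summing over the classes proves the lemma with $\theta_n=8\sqrt\pi$. □

### Appendix A.4 Proof of Lemma 3.2

We prove (3.1) in the settings of Theorems 3.3, 3.9 and 4.1 together. Let $\hat\beta_\lambda\in\mathcal B$ and $d(\alpha_\lambda)\le K$. Put
$$h=\sqrt n(\hat\beta_\lambda-\beta^0),\quad A=\alpha_\lambda\setminus S,\quad D=d(A),\quad\Gamma=\nabla\ell(\hat\beta_\lambda)/\sqrt n,\quad R=Z-\Gamma.$$
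The eigenvalue bounds give $\|R_\alpha\|\le C\|h\|$ whenever $d(\alpha)\le KL^2$, and
$$R^{\mathrm T}h\ge c_1\|h\|^2,\qquad2\{\ell(\hat\beta_\lambda)-\ell(\beta^0)\}\le2Z^{\mathrm T}h-c_1\|h\|^2.\tag{A.7}$$
Stationarity gives $\|\Gamma_j\|\le t_j$ for all $j$, so $U_j\le\|R_j\|$. For $j\in A$ it gives $\Gamma_j=q_jh_j/\|h_j\|$ with $q_j\ge t_j-\mu\|h_j\|$. Here $\mu=0$ for (2.1), and $\mu=1/a<c_1$ for (2.2). As in [11], the curvature of $\ell$ will absorb the concavity of the penalty.

Choose a nonrandom $M_n\to\infty$ with $M_n\le\log n$ and $M_n^2\underline\lambda\le\lambda_0$ w.h.p. Put $\lambda_1=M_n\underline\lambda$.

*Case 1: $\lambda\ge\lambda_1$.* For $j\notin S$ we have $t_j\ge(\lambda/\underline\lambda)(p_0+d_j+\log g)^{1/2}$. Thus $\|Z_j\|=o_p(1)t_j$ by (A.2). For $j\in A$ we also have $t_j\le\|Z_j\|+\|R_j\|+\mu\|h_j\|$. Hence
$$\sum_{j\in A}t_j^2\le C\|h\|^2,\qquad\|Z_A\|=o_p(1)\|h\|.\tag{A.8}$$
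So $2Z^{\mathrm T}h\le O_p(p_0)+c_1\|h\|^2/2$, and (3.1) follows from (A.7).

*Case 2: $\lambda\le\lambda_0$.* For adaptive weights, $\|\Gamma_S\|^2\le(\lambda/\bar\lambda)^2p_0=O_p(p_0)$.

For concave penalties and $j\in S$, either $\Gamma_j=0$ or $\|\hat\beta_{\lambda,j}\|\le a\sqrt{d_j}\lambda/n=o_p(\|\beta_j^0\|)$. In the second case $\|h_j\|\ge\sqrt n\|\beta_j^0\|/2$, while $t_j=o_p(\sqrt n\|\beta_j^0\|)$. So $\|\Gamma_S\|=o_p(1)\|h\|$.

For $j\in A$, $R_j^{\mathrm T}h_j\le U_j\|h_j\|+\mu\|h_j\|^2$. The first inequality in (A.7) therefore gives
$$\|h\|^2\le O_p(p_0)+C\sum_{j\in A}U_j^2.\tag{A.9}$$
In particular, $\|h\|^2\le CKL$ w.h.p.

Let $E$ be a set of null groups with $U_j\ge u\sqrt{d_j}$, where $u^2L\to\infty$. Each subset $E'$ with $d(E')\le KL^2$ satisfies $u^2d(E')\le\|R_{E'}\|^2\le C\|h\|^2\le CKL$. So no subset has dimension in $[KL^2/2,KL^2]$. Since all $d_j\le K$, this implies
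$$d(E)\le KL^2,\qquad u^2d(E)\le C\|h\|^2.\tag{A.10}$$

*Case 2a: $L=O(\log n)$.* By (A.2), Lemma A.5 and (A.10),
$$\sum_{j\in A}U_j^2\le\delta^2LD+CL\,N_\lambda(\delta\sqrt L)\le\delta^2LD+o(1)\|h\|^2.$$
Thus (A.9) yields $\|h\|\le O_p(\sqrt{p_0})+C\delta\sqrt{LD}$, with $C$ independent of $\delta$. Since $\|Z_A\|\le C\sqrt{LD}$, we get $Z^{\mathrm T}h\le C\delta LD+O_p(p_0)$. A small $\delta$ gives (3.1).

*Case 2b: a concave penalty under (4.1).* Define $h^o$, $R^o$ and $U_j^o$ with $\beta^o$ and $Z^o$ in place of $\beta^0$ and $Z$. Condition 4 gives $\|\beta^o-\beta^0\|=o_p(m)$, so the arguments for (A.7), (A.9) and (A.10) still apply. Since $Z_S^o=0$, (A.9) becomes $\|h^o\|^2\le C\sum_{j\in A}(U_j^o)^2$.

Let $t=\lambda/\sqrt n$. If $t\ge C\sqrt L$, all $U_j^o$ vanish and $h^o=0$. Otherwise put $\sigma=\max(t,\sqrt\omega)$ and $u=\omega/\sigma$. Then $\sigma-t\le u\le\sigma$ and $u\ge c\omega/\sqrt L$. By (A.5), w.h.p. $\|Z^o-W\|_\infty\le u$ for all these $\lambda$.

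The groups counted in $N(\sigma+2u)$ have $U_j^o\ge u\sqrt{d_j}$. So (A.10) gives $N(\sigma+2u)\le\min(n,C\|h^o\|^2/u^2)$. Iterating Lemma A.6 gives $N(\sigma+(k+2)u)\le\theta_n^kN(\sigma+2u)$. Consequently,
$$\sum_{j\in A}(U_j^o)^2\le25u^2D+\sum_{k\ge1}(k+5)^2u^2N(\sigma+(k+2)u)\le25u^2D+o(1)\|h^o\|^2.$$
Hence $\|h^o\|\le Cu\sqrt D$ and $\|Z_A^o\|\le t\sqrt D+Cu\sqrt D\le C\sigma\sqrt D$. By (A.7),
$$2\{\ell(\hat\beta_\lambda)-\ell(\beta^o)\}\le C\omega D-c_1\|h^o\|^2,$$
with $C$ independent of $\varepsilon$. Both $\ell(\beta^o)-\ell(\beta^0)$ and $\|h-h^o\|^2$ are $O_p(p_0)$. After rescaling $\varepsilon$, this is (3.1). □

### Appendix A.5 Proofs of Theorems 3.3, 3.9 and 4.1

*Step 1: the fit at $\lambda_0$.* We show that w.h.p. $\alpha_{\lambda_0}=S$ and $\|h\|^2=O_p(p_0)$.

For (2.1), first maximize over the vectors supported on $S$ and within $r'=\min(r,1)$ of $\beta^0$. Comparing the objective with its value at $\beta^0$ gives
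$$c_1\|h\|/2\le\|Z_S\|+(\lambda_0/\bar\lambda)\sqrt{p_0}=O_p(\sqrt{p_0}).\tag{A.11}$$
So this restricted maximizer is interior. For $j\notin S$ it has $\|\Gamma_j\|\le\|Z_j\|+C\|h\|<t_j$ w.h.p. It is therefore a global maximizer. All maximizers share $X\beta$, because $b$ is strictly convex. They thus share $\Gamma$, vanish off $S$, and coincide.

For (2.2), w.h.p. all null $U_j$ vanish at $\lambda_0$. Then (A.9) gives $\|h\|^2=O_p(p_0)$, and (A.8) forces $A=\emptyset$.

In both cases $\|h\|^2<nm^2$ by Condition 4, so no true group is lost. It follows that
$$\mathrm{ERIC}_\nu(\lambda_0)\le-2\ell(\beta^0)+2\nu p_0\log(n/\lambda_0)+O_p(p_0).$$

*Step 2: localization.* Let $\lambda\le n$, $d(\alpha_\lambda)\le K$ and $\mathrm{ERIC}_\nu(\lambda)\le\mathrm{ERIC}_\nu(\lambda_0)$. Then $\ell(\hat\beta_\lambda)\ge\ell(\beta^0)-o_p(n)$. If $\beta$ is supported on $\alpha_\lambda\cup S$ and $\|\beta-\beta^0\|=r'$, then
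$$\ell(\beta)-\ell(\beta^0)\le C\sqrt{nKL}-c_1nr'^2/2\le-cn.$$
By concavity the last bound persists at larger distances. Hence $\hat\beta_\lambda\in\mathcal B$.

*Step 3: comparison.* If $\lambda\le\lambda_1$, then w.h.p. $\log(n/\lambda)\ge\frac{1-\kappa}3\log n$. With $\varepsilon=\nu(1-\kappa)/3$, the penalty on $A$ then exceeds the first term of (3.1). If $\lambda>\lambda_1$, that term is absent, by Case 1 above. In both cases,
$$\tfrac12c_1\|h\|^2+2\nu\,d(\alpha_\lambda\cap S)\log(n/\lambda)\le2\nu p_0\log(n/\lambda_0)+O_p(p_0).$$
W.h.p. the right side is at most $3C_0\nu p_0\log n<c_1nm^2/2$. Thus $\alpha_\lambda\supset S$, and the inequality becomes
$$\tfrac12c_1\|h\|^2\le2\nu p_0\log(\lambda/\lambda_0)+O_p(p_0).$$
The left side is nonnegative and $\lambda_0/\lambda_1\ge M_n\to\infty$, so $\lambda>\lambda_1$. If $A\ne\emptyset$, then (A.8) gives
$$(\lambda/\underline\lambda)^2\le C\log(\lambda/\underline\lambda)+O_p(1).$$
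W.h.p. this is false for all $\lambda/\underline\lambda\ge M_n$. Therefore $\alpha_\lambda=S$. □

### Appendix A.6 Proofs of Corollaries 3.4 and 3.5

*Proof of Corollary* 3.4. We have $\max_j\|\tilde\beta_j-\beta_j^0\|=O_p(\sqrt{\varrho/n})$, by (A.1) in the linear model and by (A.3) in general. By (3.2), this is $o_p(m)$. Hence $\sqrt n\,m^\gamma/\bar\lambda=O_p(1)$, and
$$\underline\lambda=O_p\big[\{n(s+\log g/d)\}^{1/2}(\varrho/n)^{\gamma/2}\big]=o_p(\sqrt n\,m^\gamma).$$
Also $\underline\lambda=o_p(n)$. So Condition 3 holds with $\lambda_0=\min(\sqrt n\,m^\gamma,n)$. □

*Proof of Corollary* 3.5. Steps 1 and 2 of Appendix A.5 are unchanged. If $\mathrm{BIC}(\lambda)\le\mathrm{BIC}(\lambda_0)$, then (3.1) with $\varepsilon=1/2$ gives
$$\tfrac12c_1\|h\|^2+\tfrac12D\log n\le d(S\setminus\alpha_\lambda)\log n+O_p(p_0).$$
Condition 4 forces $S\subset\alpha_\lambda$. Then $p_0=o(\log n)$ forces $D=0$. □

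### Appendix A.7 Proof of Theorem 3.7

All vectors are restricted to $S$. We have $\lambda_*\asymp\bar\lambda$, so $\lambda_*\le n$ w.h.p., and Step 1 of Appendix A.5 applies to $\lambda_*$. Together with Theorem 3.3 and its proof, this shows that w.h.p. the fits at $\lambda_*$ and $\hat\lambda$ have support $S$ and lie in $\mathcal B$.

For such a $\lambda$, put $x=\lambda/\lambda_*$ and $F(\lambda)=2\{\ell(\beta^o)-\ell(\hat\beta_\lambda)\}$. Up to a term free of $\lambda$,
$$\mathrm{ERIC}_\nu(\lambda)=F(\lambda)-2\nu p_0\log x.$$
Stationarity gives $\nabla\ell(\hat\beta_\lambda)=\lambda\psi_\lambda$, where $\psi_\lambda$ is $\psi$ with $\hat\beta_\lambda$ in place of $\beta^0$. Since $\|\psi_\lambda\|=\|\psi\|$ and $H\preceq CnI$,
$$F(\lambda)\ge\lambda^2\|\psi\|^2/(Cn)\ge c\nu p_0x^2.\tag{A.12}$$

Suppose $x=O_p(1)$. As in (A.11), both $\hat\beta_\lambda$ and $\beta^o$ are within $O_p(\sqrt{p_0/n})=o_p(m)$ of $\beta^0$. Thus $\|\psi_\lambda-\psi\|=o_p(\|\psi\|)$. On the segment between them, each linear predictor is within $O_p(Bp_0/\sqrt n)$ of its true value. Under either assumption of the theorem, the information there is $H_0+o_p(n)$. Consequently,
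$$\beta^o-\hat\beta_\lambda=\lambda H_0^{-1}\psi+o_p(\lambda\|\psi\|/n),\qquad F(\lambda)=\nu p_0x^2\{1+o_p(1)\}.\tag{A.13}$$

Let $\hat x=\hat\lambda/\lambda_*$. Comparing $\hat\lambda$ with $\lambda_*$ and using (A.12) gives $c\hat x^2-2\log\hat x\le1+o_p(1)$. So $\hat x=O_p(1)$. Now (A.13) applies at $\hat\lambda$ and gives $\hat x^2-2\log\hat x\le1+o_p(1)$. The function $x^2-2\log x$ has its unique minimum, equal to 1, at $x=1$. Hence $\hat x\to_p1$, and the first part of (A.13) gives the second assertion. □
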